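# A Fourth-Root Barrier for Least-Squares Functional Principal Component Analysis of Sparsely Sampled Images

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Functional principal components of images can be estimated without a four-dimensional covariance function, by fitting a tensor product spline and the scores jointly by least squares. We determine the rate of convergence of this method for images with a blank background. The model is Gaussian and has a single component, which is infinitely differentiable and vanishes on a fraction $p\in(0,1)$ of the domain. Each of $n$ images is observed with noise at $m$ uniform random points, where $2\le m=O(\log n)$. For every such component, $K$ B-splines of order $q\ge3$ with equally spaced knots give squared error
$$K^{-q}+K/n+(Kp^m/n)^{1/2}$$
up to factors $n^{o(1)}$. For any $\eta>0$, the lower bound holds for all stationary points and near-minimizers with $K\le n^{1-\eta}$, and the upper bound holds for all near-minimizers with $K\le n^{1/3-\eta}$. With cubic splines and fixed $m$, the best rate in this range is $n^{-4/9}$, while a one-step moment correction attains $n^{-4/5}$. Least squares recovers the latter exponent exactly when $m$ reaches an explicit multiple of $\log n$.

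**KEYWORDS:** Alternating least squares; Functional data analysis; Lower bound; Phase transition

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a sample of random functions by a few functional principal components (FPCs). When each function is seen at only a few noisy points, the FPCs must be learned by pooling subjects, and their accuracy depends on how the pooling is done.

Most of the theory concerns methods built on the covariance function. James et al. (2000) fitted a reduced rank model with random scores, and Yao et al. (2005) smoothed the raw covariances. Hall et al. (2006) showed that the FPCs of sparsely observed curves can be estimated at the one-dimensional smoothing rate. Paul and Peng (2009) and He et al. (2024) obtained rates for likelihood-based and penalized spline estimators. Yan and Yao (2026) found minimax rates for curves from sparse to dense designs. In a discrete setting, Cao et al. (2023) recovered a row space from two entries per row.

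A second group of methods treats the scores as regression parameters. Huang et al. (2008) used penalized rank-one approximation. Zhang and Wei (2015) proposed alternating regressions for sparse curves and noted the lack of a consistency theory. Nie et al. (2022) stated consistency theorems for the least-squares criterion. Shi et al. (2022) carried the criterion over to images, where it avoids a four-dimensional covariance function, and listed sparse sampling among the settings it can handle. They also stated consistency, without a rate. To our knowledge, no matching upper and lower rates are available for this estimator under sparse sampling.

It is natural to expect that the consistency statement can be improved to the rate of two-dimensional smoothing. We show that it cannot. The obstruction is suggested by the brain scans and handwritten digits of Shi et al. (2022), in which an object sits on a blank background. The least-squares score of an image sampled only in the background and on the faint rim of the object is large and consists almost entirely of noise. These scores then act as covariates in the regression that estimates the FPC.

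We work in a Gaussian model with one FPC and at most logarithmically many points per image. The results have three main features. First, the lower bound holds for *every* infinitely differentiable FPC with a blank background, and an upper bound matches its exponent. Second, the lower bound covers all fixed points of the algorithm and all basis sizes up to $n^{1-\eta}$ at once, so neither initialization nor cross-validation in that range removes it. Third, we find the number of points per image at which the loss in the exponent disappears, including its leading constant.

The estimator is consistent in this model, so the effect differs from the incidental parameter bias of Neyman and Scott (1948). It is closer in spirit to the slow rates for nonsmooth criteria in Kim and Pollard (1990).

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 works out two consequences, and Section 5 discusses the scope. All proofs are in the Appendix.

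## 2. Methodology

Let $\mathcal T=[0,1]^2$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal T)$ and $|\cdot|$ for the Euclidean norm. The $i$th image is $X_i=\xi_if$, and we observe
$$y_{ij}=\xi_if(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$
The $\xi_i$ and $\epsilon_{ij}$ are standard normal, the $t_{ij}$ are uniform on $\mathcal T$, and all are independent. The mean function is known to be zero, and the FPC is $f/\|f\|$. Any other positive error variance reduces to (1) by rescaling the data. Put $y_i=(y_{i1},\dots,y_{im})^\top$ and $\psi(T_i)=(\psi(t_{i1}),\dots,\psi(t_{im}))^\top$.

The loss of an estimate $\psi$ is its squared sine with $f$,
$$\ell(\psi)=\min_{c\in\mathbb R}\|c\psi-f\|^2/\|f\|^2 .$$
If $\psi$ has unit norm and the correct sign, its integrated squared error lies between $\ell(\psi)$ and $2\ell(\psi)$.

### 2.1. Estimating the Component by Least Squares

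Divide $\mathcal T$ into $L^2$ equal square cells. Let $\mathcal S_L$ be the space of tensor product splines of order $q$, that is, degree $q-1$, with simple knots on this grid. Its dimension is $K=(L+q-1)^2$. Up to a constant factor, the criterion of Shi et al. (2022) is
$$Q_n(\psi)=\frac1n\sum_{i=1}^n\min_{\alpha\in\mathbb R}|y_i-\alpha\psi(T_i)|^2,\qquad\psi\in\mathcal S_L .$$
The fitted score is $\alpha_i=\psi(T_i)^\top y_i/|\psi(T_i)|^2$, taken as zero if $\psi(T_i)=0$. With these scores, define
$$\Gamma(\psi,h)=\frac1n\sum_{i=1}^n\alpha_i\{y_i-\alpha_i\psi(T_i)\}^\top h(T_i).$$

We call a nonzero $\psi\in\mathcal S_L$ a *stationary point* if $\Gamma(\psi,h)=0$ for all $h\in\mathcal S_L$. We call it a *near-minimizer* if $Q_n(\psi)\le\inf_{\mathcal S_L}Q_n+1/n$. The tolerance is needed because the infimum may not be attained. Both properties are unchanged when $\psi$ is rescaled.

The algorithm of Shi et al. (2022) computes the scores, refits $\psi$ by least squares, normalizes, and repeats. Each of its fixed points is stationary. Indeed, suppose that the refitted function is $c\psi$. The normal equation in direction $\psi$ gives $(1-c)\sum_i\alpha_i^2|\psi(T_i)|^2=0$. Hence $c=1$ or all scores vanish, and in both cases $\Gamma(\psi,\cdot)=0$.

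### 2.2. A One-Step Correction

For comparison we use a moment estimator in the same spline space. Let $e_1,\dots,e_K$ be an orthonormal basis of $\mathcal S_L$, and let $g$ be a unit-norm pilot estimate computed from separate images. Define
$$\widetilde\psi=\sum_{k=1}^K\Big\{\frac1n\sum_{i=1}^ny_{i1}e_k(t_{i1})\,y_{i2}g(t_{i2})\Big\}e_k. \tag{2}$$
This is one step of the power method, and it never forms the covariance function. The device is not new; see, for example, the pair estimator of the covariance action in Chang and Hu (2026).

## 3. Theoretical Properties

We assume model (1) and the following conditions.

- **(C1)** The function $f\in C^\infty(\mathcal T)$ is fixed and not identically zero.
- **(C2)** The order $q\ge3$ is fixed, and $2\le m\le C_0\log n$ for a constant $C_0$.
- **(C3)** The background $\{f=0\}$ has area $p\in(0,1)$.

Define
$$R_n(K)=K^{-q}+\frac Kn+\Big(\frac{Kp^m}{n}\Big)^{1/2}.$$
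The first two terms are the squared bias and the variance of ordinary spline regression. The third is due to the fitted scores. In the statements below, $\zeta>0$ and $\eta\in(0,1/3)$ are arbitrary constants.

**Theorem 1.** *Under (C1)–(C3), the following holds with probability tending to one. For every $L$ with $K\le n^{1-\eta}$, every stationary point and every near-minimizer $\psi\in\mathcal S_L$ satisfies*
$$\ell(\psi)\ge n^{-\zeta}R_n(K).$$

**Theorem 2.** *Under (C1)–(C3), the following holds with probability tending to one. For every $L$ with $K\le n^{1/3-\eta}$, every near-minimizer $\psi\in\mathcal S_L$ satisfies*
$$\ell(\psi)\le n^{\zeta}R_n(K).$$
*If (C3) is replaced by the condition that $f$ has no zeros, the same bound holds with $p=0$.*

Together, the two bounds identify the best exponent that tuning can achieve.

**Corollary 1.** *Assume (C1)–(C3) and $m\log(1/p)/\log n\to\theta\in[0,\infty)$. Put*
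$$\kappa=\min\Big\{\frac{q(1+\theta)}{2q+1},\ \frac q{q+1}\Big\}.$$
*With probability tending to one:*

*(a) for any choice of $L$ with $K\le n^{1-\eta}$, even one that uses the data and $f$, all stationary points and near-minimizers have loss at least $n^{-\kappa-\zeta}$;*

*(b) for $K\asymp n^{\kappa/q}$, all near-minimizers have loss at most $n^{-\kappa+\zeta}$.*

The usual exponent for two-dimensional regression with smoothness $q$ is $q/(q+1)$ (Stone 1982). In the setting of Corollary 1, least squares attains it if and only if
$$m\ge\{1-o(1)\}\,\frac q{q+1}\,\frac{\log n}{\log(1/p)}. \tag{3}$$
For fixed $m$ the exponent is $q/(2q+1)<1/2$. The $L^2$ error therefore exceeds $n^{-1/4}$, whatever the order of the splines.

For fixed $m$, much less than a blank background produces the same rate. Call a point *flat* if $f$ and all its derivatives vanish there.

**Theorem 3.** *Assume (C1) and (C2), let $m$ be fixed, and suppose that $f$ has a flat point. Then the bounds of Theorems 1 and 2 hold with $R_n(K)$ replaced by $K^{-q}+(K/n)^{1/2}$.*

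The data themselves allow the usual rate.

**Proposition 1.** *Assume (C1) and (C2), and suppose that $\ell(g)\to0$ in probability. With $K\asymp n^{1/(q+1)}$, the estimator (2) satisfies $\ell(\widetilde\psi)=O_P(n^{-q/(q+1)})$.*

Under (C3), Theorem 2 shows that a near-minimizer computed from half of the images, with the same $K$, is a valid pilot.

The following heuristic explains the third term of $R_n(K)$. About $np^m$ images are sampled only where $f$ is very small. If the values of $|f|$ seen by such an image are of size $\delta$, its fitted score is of size $1/\delta$. These images perturb the normal equations by about $(Kp^m/n)^{1/2}/\delta$. The perturbation persists until the estimate has moved by about $\delta$, and balancing gives $\delta^2=(Kp^m/n)^{1/2}$. Smoothness guarantees that the region where $|f|\asymp\delta$ is large enough to matter.

## 4. Applications

### 4.1. A Disc on a Blank Canvas

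Let $t_0$ be the center of $\mathcal T$. Take $f(t)=\exp\{-1/(1-16|t-t_0|^2)\}$ for $|t-t_0|<1/4$, and $f=0$ elsewhere. Then $p=1-\pi/16$. For cubic splines, the threshold (3) is about $3.66\log n$. Table 1 lists the exponents.

**Table 1.** Exponents of the squared error for the disc, with $q=4$.

| Points per image | fixed | $\log n$ | $2\log n$ | $3\log n$ | $4\log n$ |
|---|---|---|---|---|---|
| Least squares (Corollary 1) | 0.444 | 0.542 | 0.639 | 0.736 | 0.800 |
| One-step correction (Proposition 1) | 0.800 | 0.800 | 0.800 | 0.800 | 0.800 |

Adding any positive constant to this $f$ removes its zeros. By Theorem 2, least squares then attains the exponent $0.8$ with $m=2$.

### 4.2. Comparison with the Covariance Approach

Estimate the $K^2$ coefficients of the covariance $f\otimes f$ by $n^{-1}\sum_iy_{i1}y_{i2}e_k(t_{i1})e_l(t_{i2})$, and symmetrize. Each coefficient is unbiased with variance $O(1/n)$, so the mean integrated squared error is $O(K^{-q}+K^2/n)$. With $K\asymp n^{1/(q+2)}$, the Davis–Kahan inequality bounds the loss of the leading eigenfunction by $O_P(n^{-q/(q+2)})$.

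This crude bound pays the full price of smoothing in four dimensions. For fixed $m$ and a blank background, it is nevertheless polynomially smaller than the loss of least squares. With cubic splines, the two rates are $n^{-2/3}$ and $n^{-4/9}$.

## 5. Conclusions and Discussion

We have found the exact rate exponent of least-squares FPCA in a one-component Gaussian model of sparsely sampled smooth images with a blank background. Any general rate theorem for the method whose assumptions admit such a model must respect Theorem 1. Proposition 1 shows that the usual rate can be recovered while still avoiding the covariance function.

The results are asymptotic, and the factors $n^{o(1)}$ depend on $f$ and may matter at moderate sample sizes. They concern sparse designs, so they do not bear on the fully observed images analyzed by Shi et al. (2022). We have not treated several components, roughness penalties, or early stopping. It also remains open whether the upper bound extends from $K\le n^{1/3-\eta}$ to the whole range of Theorem 1. That gap does not affect Corollary 1.

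## Appendix: Proofs

### A.1. Preliminaries

Positive constants $c,C$ may depend on $f,q,C_0,\zeta,\eta$, but not on $n$, $L$, or the spline under consideration. We write $A\lesssim B$ if $A\le(\log n)^CB$ for all large $n$; in particular, $m\lesssim1$. "With high probability" means with probability tending to one. Put $F=\|f\|_\infty$. For a single image we drop the index $i$ and write $v=f(T)$ and $y=\xi v+\epsilon$. Then
$$|y|^2\le(1+mF^2)(\xi^2+|\epsilon|^2), \tag{4}$$
so $\max_i|y_i|^2\lesssim1$ with high probability.

We have $K\asymp L^2$, and we use three standard facts about splines (Schumaker 2007).

- **(S1)** The B-splines $B_k$ are nonnegative, sum to one, and satisfy $\|B_k\|^2\ge c/K$. Each support consists of at most $q^2$ cells, and each cell lies in at most $q^2$ supports.
- **(S2)** There is $f_L\in\mathcal S_L$ with $\|f-f_L\|_\infty\le CK^{-q/2}$.
- **(S3)** For $g\in\mathcal S_L$ and any cell $\Delta$, $\int_\Delta g^2\ge cK^{-1}\sup_\Delta g^2$.

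**Lemma 1.** *Assume (C1). Condition (C3) implies that $f$ has a flat point. If $f$ has a flat point, then:*

*(a) $\|\psi-f\|^2\ge cK^{-q}$ for all $L$ and all $\psi\in\mathcal S_L$;*

*(b) for every $\gamma>0$ and all sufficiently small $\delta>0$, there is an axis-parallel square in $\mathcal T$ of area at least $\delta^\gamma$ on which $\delta/2\le|f|\le\delta$.*

*Proof.* Let $x_0$ be an interior density point of $\{f=0\}$. If the Taylor series at $x_0$ had a lowest nonzero homogeneous term, $f$ would be nonzero on an open cone near $x_0$. This contradicts density one, so $x_0$ is flat.

(a) A nonzero function with a flat point is not a polynomial. Hence $\partial_1^qf$ and $\partial_2^qf$ do not both vanish identically. Say $|\partial_1^qf|\ge c$ on some square, and let $\Delta$ be a cell inside that square.

Take the $q$th difference in the first coordinate with step $b=1/\{(q+1)L\}$, starting from the leftmost strip of $\Delta$ of width $b$. This difference annihilates $\psi$, and on $f$ it has modulus at least $cb^q$. Squaring and integrating over the strip gives $\int_\Delta(f-\psi)^2\ge cL^{-2q-2}$. For large $L$ there are at least $cL^2$ such cells. For each of the finitely many other $L$, we have $f\notin\mathcal S_L$, because an infinitely differentiable spline is a polynomial.

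(b) Fix an integer $N>\max(1,2/\gamma)$ and a flat point $x_0$. Then $|f(x)|\le C_N|x-x_0|_\infty^N$. By continuity, there is $\rho\le1$ such that the maximum of $|f|$ on the rectangle $\{x\in\mathcal T:|x-x_0|_\infty\le\rho\}$ equals $\delta$. Let it be attained at $x_1$. We have $\rho\ge l:=(\delta/C_N)^{1/N}$, so the rectangle contains a square $A$ of side $l$ with $x_1\in A$.

Let $P$ be the Taylor polynomial of $f$ at $x_1$ of degree $N-1$. With constants depending on $N$, we have on $A$
$$|f-P|\le Cl^N\le C\delta,\qquad|\nabla f-\nabla P|\le C\delta/l .$$
Thus $|P|\le C\delta$ on $A$. Equivalence of norms on polynomials, after scaling, gives $|\nabla P|\le C\delta/l$. Therefore $|\nabla f|\le C\delta/l$ on $A$, and $|f|\ge\delta/2$ on a subsquare of side $cl$ containing $x_1$. Its area $c\delta^{2/N}$ exceeds $\delta^\gamma$ for small $\delta$. ∎

**Lemma 2.** *Let $U$ be a function of one image with $|U|\le b(T)|y|^2$, where $0\le b\le b_0$. For $x>0$, with probability at least $1-2e^{-x}$,*
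$$\Big|\frac1n\sum_iU_i-EU\Big|\lesssim\Big(\frac{x\,Eb^2}n\Big)^{1/2}+\frac{xb_0}n .$$

*Proof.* The variable $\xi^2+|\epsilon|^2$ is independent of $T$, and its $l$th moment is at most $l!(m+1)^l$. By (4), $E|U|^l\le l!(Cm^2)^lb_0^{l-2}Eb^2$ for $l\ge2$. Apply Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10). ∎

### A.2. Proof of Theorem 1

We show that at every spline close to $f$ there is a direction in which $Q_n$ decreases substantially.

**Step 1: Choice of scales.** Put $\omega=p^m$ and $\tau=\min\{\zeta/3,\eta/(8q)\}$. Define
$$V=\frac Kn+\Big(\frac{K\omega}n\Big)^{1/2},\qquad\delta^2=n^\tau V,\qquad r^2=n^{-2\tau}V .$$
Since $1/n\le V\le2n^{-\eta/2}$, we have $\delta\ge n^{-1/2}$, and $\delta\to0$ uniformly in $L$.

It suffices to show that, with high probability, no stationary point or near-minimizer satisfies $\|\psi-f\|\le r$, for any $L$ in the range. Scale invariance and Lemma 1(a) then give $\|f\|^2\ell(\psi)\ge\max(r^2,cK^{-q})$, which implies the theorem.

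By Lemma 1(a), we need only consider $L$ with $cK^{-q}\le r^2$. For these $L$,
$$K\ge cn^{4\tau},\qquad\|f-f_L\|_\infty\le Cr. \tag{5}$$

By Lemma 1(b) with $\gamma=\tau/3$, there is a square $A$ of area $a=n^{-\tau/6}$ on which $\delta/2\le|f|\le\delta$. Let $I$ index the B-splines supported in $A$. Since $aK\to\infty$, we have $|I|\ge caK$.

Define
$$W=1+E\Big\{\delta^2+\sum_{j=3}^mf(t_j)^2\Big\}^{-1},\qquad s^2=\frac{KW}n .$$
The sum vanishes with probability $p^{m-2}$, so
$$W\ge1+\omega/\delta^2. \tag{6}$$
The inequality $x+z^2/(x+z)\ge\frac34(x+z)$, with $x=K/n$ and $z=(K\omega/n)^{1/2}$, now gives $s^2\ge\frac34n^{-\tau}V$. Also $s^2\ge K/n$ and $\delta^2\ge n^\tau K/n$. Hence
$$r+\frac r\delta\,s+\frac K{n\delta}\le Cn^{-\tau/2}s. \tag{7}$$

Let $\mathcal E$ be the event that some $t_j$ lies in $A$. On $\mathcal E$ we have $|v|\ge\delta/2$, and so $|v|^2\ge(\delta^2+|v|^2)/5$. Drop coordinate $j$ and one other coordinate from the right side. By independence, for every function $g\ge0$,
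$$E\{(1+|v|^{-2})\,1_{\mathcal E}\,g(t_j)\}\le5W\int g. \tag{8}$$

**Step 2: The normal equations are far from holding at $f$.** For $k\in I$, write $G_k=\Gamma(f,B_k)=n^{-1}\sum_ig_{ik}$, and put $Z=\sum_{k\in I}|G_k|$. We claim that, with high probability, for all $L$ under consideration,
$$Z\ge cn^{-\tau/4}s. \tag{9}$$

The summand $g_k$ vanishes off $\mathcal E$. On $\mathcal E$ it equals $\alpha\,(P_v\epsilon)^\top B_k(T)$, where $P_v$ is the projection onto $v^\perp$ and $\alpha=\xi+v^\top\epsilon/|v|^2$. Given $T$, the variable $\alpha$ is $N(0,1+|v|^{-2})$ and is independent of $P_v\epsilon$. Therefore $E(g_k\mid T)=0$, and
$$E(g_k^2\mid T)=(1+|v|^{-2})|P_vB_k(T)|^2\le5m/\delta^2,\qquad E(g_k^4\mid T)=9\{E(g_k^2\mid T)\}^2 .$$

Suppose that $t_1\in\operatorname{supp}B_k$ and $t_2\in A\setminus\operatorname{supp}B_k$. The latter set has area at least $a/2$. Keeping only the first two coordinates gives
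$$|P_vB_k(T)|^2=\min_z|B_k(T)-zv|^2\ge\frac{B_k(t_1)^2v_2^2}{v_1^2+v_2^2}\ge\frac{B_k(t_1)^2}5 .$$
On the same event, $|v|^2\le2\delta^2+\sum_{j\ge3}v_j^2$. It follows that $Eg_k^2\ge caW/K$.

Since $Eg_k^4\le45m\delta^{-2}Eg_k^2$, we obtain
$$\frac{Eg_k^4}{n(Eg_k^2)^2}\lesssim\frac K{n\delta^2a}\le n^{-5\tau/6}.$$
Thus $EG_k^4\le4(EG_k^2)^2$ for large $n$. Hölder's inequality gives $E|G_k|\ge\frac12(EG_k^2)^{1/2}$. Summing over $I$ yields
$$EZ\ge ca^{3/2}s=cn^{-\tau/4}s .$$

By (S1), $\sum_k|g_k|\le m^{1/2}|\alpha||P_v\epsilon|1_{\mathcal E}$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) and (8) give
$$\operatorname{var}Z\le\frac2nE\Big(\sum_k|g_k|\Big)^2\lesssim\frac Wn=\frac{s^2}K .$$
By Chebyshev's inequality, $P(Z<EZ/2)\lesssim n^{\tau/2}L^{-2}$. By (5), $L\ge cn^{2\tau}$, so the sum of these probabilities over $L$ tends to zero. This proves (9).

**Step 3: The normal equations change little near $f$.** Let $H$ be the set of functions $\sum_{k\in I}z_kB_k$ with $z_k\in\{-1,0,1\}$. Each $h\in H$ is supported in $A$ and satisfies $\|h\|_\infty\le1$. Put
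$$\Psi_h=\{\psi\in\mathcal S_L:\ \|\psi-f\|\le2r,\ \ |\psi|\ge\delta/4\text{ wherever }h\ne0\}.$$
We claim that, with high probability, for all $L$ under consideration and all $h\in H$,
$$|\Gamma(f,h)|\lesssim\|h\|s+\frac K{n\delta},\qquad\sup_{\psi\in\Psi_h}|\Gamma(\psi,h)-\Gamma(f,h)|\lesssim n^{-\tau/2}s. \tag{10}$$

For $w\ne0$, put $u=w/|w|$ and $\phi(w,y)=(u^\top y)\{y-(u^\top y)u\}/|w|$. The summand of $\Gamma(\psi,h)$ is $\phi(\psi(T),y)^\top h(T)$. The numerator of $\phi$ is bounded by $|y|^2$ and is $4|y|^2$-Lipschitz in $u$. Hence
$$|\phi(w,y)|\le\frac{|y|^2}{|w|},\qquad|\phi(w,y)-\phi(w',y)|\le\frac{9|y|^2|w-w'|}{|w||w'|}. \tag{11}$$

We apply Lemma 2 with $x=8K\log n$. The summand of $\Gamma(f,h)$ has mean zero and admits $b=1_{\mathcal E}|h(T)|/|v|$. Here $b_0\lesssim1/\delta$, and $Eb^2\lesssim W\|h\|^2$ by (8). This gives the first bound in (10) for a fixed $h$.

Next fix $\psi\in\Psi_h$. Put $w=\psi(T)$ and $U=\{\phi(w,y)-\phi(v,y)\}^\top h(T)$, with $U=0$ if $h(T)=0$. If $h(T)\ne0$, then $\mathcal E$ occurs, $|v|\ge\delta/2$, and $|w|\ge\delta/4$. By (11), we may take
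$$b=Cm^{1/2}\delta^{-1}1_{\mathcal E}\min(1,|w-v|/|v|).$$
Then $b_0\lesssim1/\delta$, and $Eb^2\lesssim Wr^2/\delta^2$ by (8).

Since $E(yy^\top\mid T)=I_m+vv^\top$, we have $E\{\phi(w,y)\mid T\}=(w^\top v)P_wv/|w|^2$. This vanishes at $w=v$. When $h(T)\ne0$, its norm is at most
$$|v||w-v|/|w|\le|w-v|+4|w-v|^2/\delta .$$
Hence $|EU|\lesssim r+r^2/\delta\lesssim r$. Lemma 2 and (7) give the second bound in (10) for fixed $h$ and $\psi$.

For uniformity, choose inside each $\Psi_h$ an $n^{-4}$-net in $L^2$ with at most $n^{5K}$ elements. Since $|H|\le3^K$, a union bound over $h$, the nets, and $L$ has total failure probability tending to zero. By (S3), each element of $\Psi_h$ is within $Cn^{-7/2}$ of a net point in supremum norm. By (11), $\delta^2\ge1/n$, and $\max_i|y_i|^2\lesssim1$, passing to the net changes $\Gamma$ by $\lesssim n^{-5/2}$. This is negligible because $s\ge n^{-1/2}$, so (10) holds.

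**Step 4: A descent direction.** Assume (9) and (10), and let $\psi\in\mathcal S_L$ satisfy $\|\psi-f\|\le r$. Call a cell *bad* if $|\psi-f|>\delta/8$ somewhere on it. By (5) and $r/\delta\to0$, every bad cell has $\sup|\psi-f_L|\ge\delta/16$. Also $\|\psi-f_L\|\le Cr$. By (S3), there are at most $CKr^2/\delta^2$ bad cells.

Let $J\subset I$ index the B-splines whose supports contain a bad cell, and set
$$h=\sum_{k\in I\setminus J}\operatorname{sign}(G_k)B_k,\qquad h'=\sum_{k\in J}\operatorname{sign}(G_k)B_k .$$
Then $\Gamma(f,h)=Z-\Gamma(f,h')$, and $\|h'\|\le Cr/\delta$ by (S1).

Let $0\le z\le r$. Wherever $h\ne0$, we have $|\psi+zh|\ge\delta/2-\delta/8-r\ge\delta/4$. Thus $\psi+zh\in\Psi_h$. Combining (7), (9), and (10) gives, for large $n$,
$$\Gamma(\psi+zh,h)\ge cn^{-\tau/4}s-(\log n)^Cn^{-\tau/2}s\ge c'n^{-\tau/4}s>0 .$$
Taking $z=0$ shows that $\psi$ is not stationary.

Images with $h(T_i)=0$ contribute constants to $z\mapsto Q_n(\psi+zh)$. For the other images, $(\psi+zh)(T_i)\ne0$. The function is therefore differentiable on $[0,r]$, with derivative $-2\Gamma(\psi+zh,h)$. Using (5),
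$$Q_n(\psi)-Q_n(\psi+rh)\ge crn^{-\tau/4}s\ge cn^{-7\tau/4}K/n>1/n .$$
So $\psi$ is not a near-minimizer. ∎

### A.3. Proof of Theorem 2

Put $\tau=\min(\zeta,\eta)/8$. We use the standard count for hyperplane arrangements: $N$ linear forms on $\mathbb R^K$ take at most $\sum_{j\le K}2^j\binom Nj\le(2N+1)^K$ sign patterns in $\{-,0,+\}^N$.

**Step 1: Error on the sampled points.** Let $N_0$ be the number of images with $|v_i|<n^{-\tau}$. The area of $\{|f|<n^{-\tau}\}$ tends to $p$, and $m=O(\log n)$. Thus $EN_0\le n^{1+o(1)}p^m$, and with high probability
$$N_0\le n^{1+\tau}p^m. \tag{12}$$
If $f$ has no zeros, then $N_0=0$ for large $n$, and (12) holds with $p=0$. Condition (C3) is not used again.

Call $\psi$ *regular* if $\psi(T_i)\ne0$ for all $i$. For any $\psi$, the spline $\psi+z$ is regular for all small constants $z\ne0$. Moreover, $\limsup_{z\to0}Q_n(\psi+z)\le Q_n(\psi)$, since an image with $\psi(T_i)=0$ already has the largest possible residual. By continuity of $\ell$, it suffices to treat regular $\psi$ with $Q_n(\psi)\le\inf Q_n+2/n$.

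Condition on the design, and fix a regular $\psi^*\in\mathcal S_L$ with $\|\psi^*-f\|_\infty\le CK^{-q/2}$. For regular $\psi$, let $\Pi_i(\psi)$ be the projection onto the line spanned by $\psi(T_i)$. Put
$$d_i(\psi)=|v_i-\Pi_i(\psi)v_i|,\qquad D(\psi)=\frac1n\sum_id_i(\psi)^2,\qquad M_i=\Pi_i(\psi)-\Pi_i(\psi^*).$$
Then $D(\psi^*)\lesssim K^{-q}$, and
$$Q_n(\psi^*)-Q_n(\psi)=D(\psi^*)-D(\psi)+\nu(\psi),\qquad\nu(\psi)=\frac1n\sum_i(y_i^\top M_iy_i-v_i^\top M_iv_i). \tag{13}$$
Since $\operatorname{tr}M_i=0$, the variable $\nu(\psi)$ has conditional mean zero.

The squared Frobenius distance between two rank-one projections is twice the squared sine of their angle. Hence $\|M_i\|_{\mathrm F}^2\le2$, and if $v_i\ne0$,
$$\|M_i\|_{\mathrm F}^2\le4\{d_i(\psi)^2+d_i(\psi^*)^2\}/|v_i|^2 .$$

For $Y\sim N(0,\Sigma)$ and symmetric $M$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives
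$$|Y^\top MY-\operatorname{tr}M\Sigma|\le C\|\Sigma\|_{\rm op}(x^{1/2}\|M\|_{\mathrm F}+x\|M\|_{\rm op})$$
with probability at least $1-2e^{-x}$. Apply it to the stacked vector $(y_i)$, whose covariance has operator norm at most $1+mF^2$, with $x=8K\log n$. For a fixed regular $\psi$, this yields
$$|\nu(\psi)|\lesssim\Big(\frac Kn\Big)^{1/2}\Big[\frac{N_0}n+n^{2\tau}\{D(\psi)+D(\psi^*)\}\Big]^{1/2}+\frac Kn. \tag{14}$$

To make (14) uniform, classify regular splines by the signs of the linear forms
$$n^2\psi(t_{ij})-k\psi(t_{il}),\qquad i\le n,\quad j,l\le m,\quad k\in\mathbb Z,\ |k|\le n^2 .$$
There are at most $n^{4K}$ classes for large $n$. For each $i$, the class determines an index $l$ maximizing $|\psi(t_{il})|$. It also determines every ratio $\psi(t_{ij})/\psi(t_{il})$ to within $n^{-2}$. On the event $\max_i|y_i|^2\lesssim1$, each of $\Pi_i$, $D$, and $\nu$ therefore varies by $\lesssim n^{-2}$ within a class. A union bound over one representative per class, and over $L$, proves (14) for all regular $\psi$ with high probability.

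For the splines under consideration, (13) gives $D(\psi)\le D(\psi^*)+2/n+\nu(\psi)$. Insert (12) and (14), and absorb $D(\psi)/2$ into the left side. The result is
$$D(\psi)\lesssim n^{2\tau}R_n(K). \tag{15}$$

**Step 2: Passing to the whole domain.** With the convention $0/0=0$, define
$$\rho_\psi(t,t')=\frac{|f(t)\psi(t')-f(t')\psi(t)|}{|\psi(t)|+|\psi(t')|}\in[0,F].$$
Keeping only the first two coordinates in $d_i(\psi)$ shows that $\rho_\psi(t_{i1},t_{i2})\le d_i(\psi)$.

Let $P_n$ be the empirical law of the pairs $(t_{i1},t_{i2})$, and let $P$ be the uniform law on $\mathcal T^2$. For a class of sets $A$ with at most $N$ traces on any $2n$ points, the relative Vapnik–Chervonenkis inequality states that
$$\Pr\{PA-P_nA>z(PA)^{1/2}\text{ for some }A\}\le4Ne^{-nz^2/4}$$
(see Boucheron et al. 2005, Theorem 5.1). Outside this event, $PA\le2P_nA+z^2$ for all $A$.

Let $x_l=2^{-l}F$ for $1\le l\le\lceil\log_2n\rceil$. Whether a given pair belongs to $\{\rho_\psi>x_l\}$ is determined by the signs of eight linear forms in $\psi$. For each $l$ we may thus take $N=(32n+1)^K$. With high probability, for all $L$, $l$, and $\psi$,
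$$P(\rho_\psi>x_l)\le2P_n(\rho_\psi>x_l)+CK(\log n)/n .$$

For $\rho\in[0,F]$, the sum $\sum_lx_l^21\{\rho>x_l\}$ lies between $(\rho^2-F^2/n^2)/4$ and $4\rho^2/3$. Multiply the last display by $x_l^2$, sum over $l$, and use (15). For large $n$,
$$\iint\rho_\psi^2\le e:=n^{3\tau}R_n(K). \tag{16}$$

**Step 3: Bounding the loss.** Since $\ell\le1$, we may assume that $n^\zeta K^{-q}<1$. Then
$$KR_n(K)\le K^{1-q}+K^2/n+(K^3/n)^{1/2}\le n^{-\zeta/2}+2n^{-\eta},$$
so $Ke\to0$ uniformly in $L$.

The set $\{|f|\ge F/2\}$ has positive area. By (16), it contains a point $t'$ with $\int\rho_\psi(t,t')^2dt\le Ce$. If $\psi(t')=0$, then $\rho_\psi(t,t')\ge F/2$ wherever $\psi(t)\ne0$. This includes almost all of at least one cell, which contradicts $Ke\to0$. We may therefore rescale $\psi$ so that $\psi(t')=f(t')$; this changes neither $\rho_\psi$ nor $\ell(\psi)$. Now
$$\rho_\psi(t,t')\ge\frac F2\cdot\frac{|f(t)-\psi(t)|}{|f(t)-\psi(t)|+2F}\ge c\min\{|f(t)-\psi(t)|,1\}.$$

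By (S2), the spline $g=\psi-f_L$ satisfies $\int\min(g^2,1)\le Ce$. Suppose that $\sup_\Delta|g|>1$ on some cell $\Delta$. Then $\min(g^2,1)\ge g^2/\sup_\Delta g^2$ on $\Delta$, and (S3) gives $Ce\ge c/K$, a contradiction. Hence $\|g\|_\infty\le1$ and $\|g\|^2\le Ce$. It follows that $\ell(\psi)\le Ce\le n^\zeta R_n(K)$. ∎

### A.4. Remaining Proofs

*Proof of Corollary 1.* We have $p^m=n^{-\theta+o(1)}$. For $K=n^x$, uniformly in $x\in[0,1]$,
$$R_n(K)=n^{-\min\{qx,\ 1-x,\ (1+\theta-x)/2\}+o(1)}.$$
The minimum in the exponent is largest at $x=\min\{1/(q+1),(1+\theta)/(2q+1)\}=\kappa/q$, where it equals $\kappa$. Theorem 1 gives (a). Since $\kappa/q\le1/4$, Theorem 2 gives (b). ∎

*Proof of Theorem 3.* Section A.2 uses (C3) only through the existence of a flat point and inequality (6), with $0<\omega\le1$. Take $\omega=n^{-\zeta}$ instead of $p^m$, and apply Lemma 1(b) with $\gamma=\zeta/m$. Restricting $t_3,\dots,t_m$ to the resulting square, and using $\delta\ge n^{-1/2}$, gives for large $n$
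$$W\ge1+\frac{\delta^{\gamma(m-2)}}{(m-1)\delta^2}\ge1+\frac\omega{\delta^2}.$$
The argument of Section A.2 then yields $\ell(\psi)\ge n^{-3\zeta/2}\{K^{-q}+(K/n)^{1/2}\}$. Since $\zeta$ is arbitrary, this is the lower bound. For the upper bound, replace (12) by $N_0\le n$ and $p^m$ by $1$ in Section A.3. ∎

*Proof of Proposition 1.* Condition on $g$. The $k$th coefficient in (2) has mean $\langle f,g\rangle\langle f,e_k\rangle$. Its variance is at most $3(1+F^2)^2/n$, because $E(y_{i1}^2y_{i2}^2\mid T_i)\le3(1+F^2)^2$. When $\langle f,g\rangle\ne0$, (S2) gives
$$E\big\{\|\widetilde\psi/\langle f,g\rangle-f\|^2\mid g\big\}\le CK^{-q}+\frac{CK}{n\langle f,g\rangle^2}.$$
Finally, $\langle f,g\rangle^2=\|f\|^2\{1-\ell(g)\}\to\|f\|^2$ in probability, and the result follows. ∎
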